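# A Sharp Parameter Condition for Finding Minimum Norm Solutions with One Damped Resolvent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Douglas–Rachford algorithm with a Tikhonov factor $1-t_n$ inside one resolvent. The goal is the minimum norm point among the zeros of a sum of two maximal monotone operators that are fixed by a strict pseudocontraction. We assume solvability, the standard domain qualification, and the classical conditions $t_n\to0$, $\sum t_n=\infty$. For a convex sequence $\{t_n\}$, we prove that the algorithm converges strongly on every such problem in Hilbert space if and only if $nt_n^2\to\infty$. Otherwise even weak convergence can fail. The classical conditions suffice in finite dimension, or when one operator is single-valued and continuous. For two subdifferentials and no fixed point constraint, strong convergence holds if $\{t_n\}$ is nonincreasing with $1/t_{n+1}-1/t_n\to0$, and it can fail whenever $nt_n\to0$.

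## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $S:C\to C$ is a *$\rho$-strict pseudocontraction*, where $0\le\rho<1$, when $I-S$ is inverse strongly monotone with constant $(1-\rho)/2$:
$$\langle (I-S)x-(I-S)y,\,x-y\rangle\ge\frac{1-\rho}{2}\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.\tag{1.1}$$
Its fixed point set is $F(S)$. The resolvent of a maximal monotone operator $B$ is $J_\lambda^B=(I+\lambda B)^{-1}$. For a closed convex set $D$, we write $P_D$ for the metric projection and $N_D$ for the normal cone.

Our starting point is the following result.

**Theorem 1.1** (see [1]). *Let $A:C\to H$ be $\alpha$-inverse strongly monotone, $B$ maximal monotone with $\operatorname{dom}B\subset C$, and $S:C\to C$ a $\rho$-strict pseudocontraction. Suppose that $\Omega=F(S)\cap(A+B)^{-1}0\neq\emptyset$, $0<\lambda<2\alpha$ and $0<\kappa<1$. Then the solution of*
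$$x_t=\frac{\kappa(1-\rho)}{1-\kappa\rho}Sx_t+\frac{1-\kappa}{1-\kappa\rho}J_\lambda^B\big((1-t)x_t-\lambda Ax_t\big)\tag{1.2}$$
*converges strongly to $P_\Omega(0)$ as $t\to0+$.*

Here one factor $1-t$, placed inside one resolvent, selects the minimum norm solution. We ask whether this device still works in an explicit algorithm when $A$ is an arbitrary maximal monotone operator. If $x=J_\lambda^Az$, then $z-x\in\lambda Ax$. Using this element in the resolvent of (1.2), and adding a forward step for $S$, leads to
$$\begin{aligned}x_n&=J_\lambda^Az_n,\\ y_n&=J_\lambda^B\big((1-t_n)x_n-(z_n-x_n)-\kappa(x_n-Sx_n)\big),\\ z_{n+1}&=z_n+y_n-x_n.\end{aligned}\tag{1.3}$$
For $S=I$, this is the Douglas–Rachford algorithm [2] with $2x_n-z_n$ replaced by $(2-t_n)x_n-z_n$. If in addition $t_n$ is constant, it is an instance of the method of Aragón Artacho and Campoy [3]. In general, each step is a Davis–Yin step [4] for a regularized problem.

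One would expect convergence under Halpern's conditions [5]:
$$t_n\in(0,1),\qquad t_n\to0,\qquad\sum_nt_n=\infty.\tag{1.4}$$
They suffice for Halpern's iteration of an averaged mapping [6] and for the anchoring weights in the forward–backward scheme of [7]. Those methods damp the whole iterate, as do the recent schemes in [8].

Boţ, Csetnek and Meier [9] obtained strong convergence of the Douglas–Rachford algorithm by damping all of $z_n$. The resulting solution need not have minimum norm: for $A\equiv1$ and $B\equiv-1$ on $\mathbb R$, it is $-\lambda$ rather than $0$. Algorithm (1.3) leaves the dual part $z_n-x_n$ undamped, so its steps are in general not contractions. Degenerate regularizations of this kind have been treated by compactness in finite dimension [10, 11], or by assuming in advance that the steps are $o(t_n)$ [12].

We show that the expectation is false and find the correct condition. For convex sequences satisfying (1.4), algorithm (1.3) solves all solvable, qualified problems exactly when $nt_n^2\to\infty$. For $t_n=(n+2)^{-p}$, the correct range is thus $0<p<1/2$, and the customary choice $p=1$ can fail to converge even weakly. We also identify classes of problems that allow faster decay. To our knowledge, this threshold has not been observed before.

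## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. A sequence $\{t_n\}$ is *convex* if $t_n-t_{n+1}$ is nonincreasing. A convex null sequence is nonincreasing.

We call $(A,B,S)$ *admissible* if $A$ and $B$ are maximal monotone, $\operatorname{dom}A\subset C$, $S:C\to C$ is a $\rho$-strict pseudocontraction, $\Omega=F(S)\cap(A+B)^{-1}0\ne\emptyset$, and
$$E=\bigcup_{r\ge0}r(\operatorname{dom}A-\operatorname{dom}B)\quad\text{is a closed linear subspace.}\tag{2.1}$$
Condition (2.1) holds, for example, when one domain meets the interior of the other.

**Lemma 2.1** (see [13]). *Let $A$ and $B$ be maximal monotone.*

1. *A mapping $T:H\to H$ is firmly nonexpansive, meaning that $2T-I$ is nonexpansive, if and only if it is the resolvent of a maximal monotone operator.*
2. *Under (2.1), $A+B$ is maximal monotone, so its zero set is closed and convex.*
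3. *Suppose $a_n\in Ax_n$, $b_n\in By_n$, $x_n\rightharpoonup p$, $a_n\rightharpoonup a$, $x_n-y_n\to0$ and $a_n+b_n\to0$. Then $a\in Ap$ and $-a\in Bp$.*
4. *A nonexpansive self-mapping of $H$ with bounded range has a fixed point.*

**Lemma 2.2** (see [14]). *For a strict pseudocontraction $S:C\to C$, the set $F(S)$ is closed and convex. If $x_n\rightharpoonup p$ and $x_n-Sx_n\to0$, then $p\in F(S)$.*

In particular, $P_\Omega(0)$ exists for every admissible triple. The next lemma is a form of an argument used in [11, 15].

**Lemma 2.3.** *Let $\{\Phi_n\}$ be bounded below, and assume (1.4). There is an infinite set $\mathcal N$ such that*
$$\limsup_{n\in\mathcal N}\frac{\Phi_n-\Phi_{n+1}}{t_n}\le0,\qquad\limsup_{n\to\infty}\Phi_n\le\limsup_{n\in\mathcal N}\Phi_{n+1}.$$

*Proof.* Choose positive $\varepsilon_n\to0$ with $\sum\varepsilon_nt_n=\infty$, and put $\mathcal N=\{n:\Phi_n-\Phi_{n+1}\le\varepsilon_nt_n\}$. This set is infinite because $\Phi_n$ is bounded below. The sequence decreases at all other indices. Hence $\Phi_n\le\Phi_{m+1}$, where $m$ is the last element of $\mathcal N$ before $n$. ∎

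The following reduction is a version of Spingarn's partial inverse [16].

**Lemma 2.4.** *Let $P$ be the projection onto a closed subspace $V$, and let $T:H\to H$ be firmly nonexpansive with bounded range. There is a $B$ such that $(N_V,B,I)$ is admissible, $\Omega=P(F(T))$, and (1.3) with $\lambda=1$ becomes*
$$z_{n+1}=T(z_n-t_nPz_n),\qquad x_n=Pz_n.\tag{2.2}$$

*Proof.* Put $R=2P-I$. By Lemma 2.1(1), there is a maximal monotone $B$ with $2J_1^B-I=(2T-I)R$. Equivalently,
$$Tw=J_1^B(Rw)+(I-P)w.\tag{2.3}$$
Since $R(z-tPz)=(2-t)Pz-z$, this gives (2.2). For $x\in V$ and $a\in V^\perp$, it also shows that $-a\in Bx$ if and only if $T(x+a)=x+a$. Thus $\Omega=P(F(T))$, which is nonempty by Lemma 2.1(4).

For $c\in V^\perp$, Lemma 2.1(4) applied in $V^\perp$ gives $w\in V^\perp$ with $(I-P)Tw-c=w$. Then $(I-P)J_1^B(Rw)=c$. Hence $V-\operatorname{dom}B=H$. ∎

## 3. Main Results

For an admissible triple, we run (1.3) with any $z_0\in H$, $\lambda>0$ and $0<\kappa<1-\rho$. We write $\tilde x=P_\Omega(0)$.

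**Theorem 3.1.** *Let $\{t_n\}$ be a convex sequence satisfying (1.4). The following are equivalent.*

*(a) $nt_n^2\to\infty$.*

*(b) For every admissible triple in every real Hilbert space, and all $z_0,\lambda,\kappa$ as above, $x_n\to\tilde x$.*

*(c) For all such data, $\{x_n\}$ converges weakly.*

*The implication (c)$\Rightarrow$(a) holds for every nonincreasing sequence satisfying (1.4).*

**Theorem 3.2.** *Let $(A,B,S)$ be admissible, and assume (1.4). If $\dim H<\infty$, or if one of $A,B$ is single-valued and continuous, then $x_n\to\tilde x$.*

**Theorem 3.3.** *Assume (1.4), and consider admissible triples $(\partial f,\partial g,I)$, where $f,g$ are proper, lower semicontinuous and convex.*

*(i) If $\{t_n\}$ is nonincreasing and $1/t_{n+1}-1/t_n\to0$, then $x_n\to\tilde x$.*

*(ii) If $nt_n\to0$, there are such a triple and a starting point for which, with $\lambda=1$, the sequence $\{x_n\}$ does not converge strongly.*

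**Remark 3.4.** The condition in Theorem 3.3(i) goes back to Lions [17] and covers $t_n=(n+2)^{-p}$ for $0<p<1$. Part (ii) covers $t_n=1/((n+2)\log(n+2))$. We do not treat the borderline order $1/n$ for subdifferentials.

The proofs rest on five propositions. In the first four, the triple is admissible and (1.4) holds. Rescaling $A$ and $B$, we take $\lambda=1$. The letter $K$ denotes constants independent of $n$. Put $W=\kappa(I-S)$ and
$$e_n=x_n-y_n=z_n-z_{n+1},\qquad a_n=z_n-x_n,\qquad b_n=e_n-a_n-Wx_n-t_nx_n.$$
Then $a_n\in Ax_n$ and $b_n\in By_n$. The set
$$Z=\{\tilde x+a:\ a\in A\tilde x,\ -a\in B\tilde x\}$$
is nonempty, closed and convex, and $J_1^A(Z)=\{\tilde x\}$.

**Proposition 3.5.** *There is $\mu>0$ such that, for all $n$ and all $z^*\in Z$,*
$$\|z_{n+1}-z^*\|^2+\mu\big(\|e_n\|^2+\|Wx_n\|^2\big)\le\|z_n-z^*\|^2-2t_n\langle x_n,y_n-\tilde x\rangle,\tag{3.1}$$
$$\|e_{n+1}\|^2+\mu\|e_{n+1}-e_n\|^2\le\|e_n\|^2-2\langle t_{n+1}x_{n+1}-t_nx_n,\,y_{n+1}-y_n\rangle.\tag{3.2}$$

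*Proof.* Perform one step from each of two pairs $(z,t)$, and let $\Delta$ denote the difference of corresponding quantities. The new point is $z^+=z-e=a+y$. Hence
$$\langle\Delta a,\Delta x\rangle+\langle\Delta b,\Delta y\rangle=\langle\Delta z^+,\Delta e\rangle-\langle\Delta(Wx)+\Delta(tx),\Delta y\rangle.$$
Since $B$ is monotone and $\Delta z=\Delta z^++\Delta e$, we obtain
$$\|\Delta z^+\|^2+\|\Delta e\|^2+2\langle\Delta a,\Delta x\rangle+2\langle\Delta(Wx),\Delta y\rangle\le\|\Delta z\|^2-2\langle\Delta(tx),\Delta y\rangle.\tag{3.3}$$
Here $\langle\Delta a,\Delta x\rangle\ge0$, and (1.1) gives
$$2\langle\Delta(Wx),\Delta y\rangle\ge\frac{1-\rho}{\kappa}\|\Delta(Wx)\|^2-2\|\Delta(Wx)\|\,\|\Delta e\|.$$
As $(1-\rho)/\kappa>1$, there is $\mu>0$ for which the left side of (3.3) is at least $\|\Delta z^+\|^2+\mu(\|\Delta e\|^2+\|\Delta(Wx)\|^2)$. Compare $(z_n,t_n)$ with $(z^*,0)$ to get (3.1), and with $(z_{n+1},t_{n+1})$ to get (3.2). ∎

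From now on, $\Delta$ is the forward difference in $n$.

**Proposition 3.6.** *The sequences $\{z_n\}$, $\{x_n\}$, $\{y_n\}$ and $\{a_n\}$ are bounded.*

*Proof.* It suffices to bound $\{z_n\}$. Fix $z^*\in Z$ and let $\mathcal N=\{n:\|z_{n+1}-z^*\|\ge\|z_n-z^*\|\}$. We may suppose that $\mathcal N$ is infinite. We have
$$2\langle x_n,y_n-\tilde x\rangle\ge\|x_n\|^2-2\|e_n\|^2-2\|\tilde x\|^2,$$
so (3.1) yields
$$(\mu-2t_n)\|e_n\|^2+\mu\|Wx_n\|^2+t_n\|x_n\|^2\le2t_n\|\tilde x\|^2,\qquad n\in\mathcal N.$$
Along $\mathcal N$, therefore, $x_n$ and $y_n$ are bounded, while $e_n$, $Wx_n$ and $a_n+b_n$ tend to zero.

Let $p'\in Ap$ and $q'\in Bq$. Monotonicity gives
$$\langle a_n,p-q-e_n\rangle+\langle a_n+b_n,q-y_n\rangle\le\langle p',p-x_n\rangle+\langle q',q-y_n\rangle.$$
Thus $\langle a_n,v\rangle/(1+\|a_n\|\|e_n\|)$ is bounded above along $\mathcal N$ for each $v\in E$. By (2.1) and the uniform boundedness principle,
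$$\|P_Ea_n\|\le K(1+\|a_n\|\|e_n\|),\qquad n\in\mathcal N.$$
Also $P_{E^\perp}z_n$ is constant, because $e_n\in E$. So $P_{E^\perp}a_n$ is bounded along $\mathcal N$. Since $e_n\to0$ there, $a_n$, $z_n$ and $z_{n+1}$ are bounded along $\mathcal N$. At every other index, the distance to $z^*$ decreases. ∎

Put $D_n=\operatorname{dist}(z_n,Z)^2$.

**Proposition 3.7.** *Suppose that $\limsup(D_n-D_{n+1})/t_n\le0$ along an infinite set $\mathcal N$. Then, along $\mathcal N$, we have $e_n\to0$ and $x_n\to\tilde x$, and all weak cluster points of $z_n$ lie in $Z$. The hypothesis holds whenever $\|e_n\|=o(t_n)$ along $\mathcal N$.*

*Proof.* Take $z^*=P_Zz_n$ in (3.1). By boundedness, along $\mathcal N$,
$$e_n\to0,\qquad Wx_n\to0,\qquad a_n+b_n\to0,\qquad\limsup\langle x_n,x_n-\tilde x\rangle\le0.$$
Consider any further subsequence with $x_n\rightharpoonup p$ and $a_n\rightharpoonup a$. Lemmas 2.1(3) and 2.2 give $a\in Ap$, $-a\in Bp$ and $p\in\Omega$. On this subsequence,
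$$\limsup\|x_n-\tilde x\|^2=\limsup\big(2\langle x_n,x_n-\tilde x\rangle+\|\tilde x\|^2-\|x_n\|^2\big)\le\|\tilde x\|^2-\|p\|^2\le0.$$
Hence $p=\tilde x$ and $p+a\in Z$, which proves the first assertion. The second follows from $|D_n-D_{n+1}|\le K\|e_n\|$. ∎

The next estimate holds however slowly $t_n$ tends to zero.

**Proposition 3.8.** *If $\{t_n\}$ is convex, then $\|e_n\|=O(n^{-1/2})$.*

*Proof.* Put $d_n=t_n-t_{n+1}$, so that $\Delta(t_nx_n)=t_{n+1}\Delta x_n-d_nx_n$. We have $-4\langle\Delta x_n,\Delta y_n\rangle\le\|\Delta e_n\|^2$ and
$$2\langle x_n,\Delta y_n\rangle=\Delta\|y_n\|^2-\|\Delta y_n\|^2+2\langle e_n,\Delta y_n\rangle\le\Delta\|y_n\|^2+\|e_n\|^2.\tag{3.4}$$
Once $t_{n+1}\le\mu$, inequality (3.2) therefore gives
$$\|e_{n+1}\|^2+\frac\mu2\|\Delta e_n\|^2\le(1+d_n)\|e_n\|^2+d_n\Delta\|y_n\|^2.$$
Let $Y=\sup_n\|y_n\|^2$ and
$$u_n=\exp(t_n)\big(\|e_n\|^2+d_n(Y-\|y_n\|^2)\big).$$
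Since $0\le d_{n+1}\le d_n$ and $1+d_n\le\exp(d_n)$, for large $n$ we have
$$\|e_n\|^2\le u_n,\qquad u_{n+1}+\frac\mu2\|\Delta e_n\|^2\le u_n.\tag{3.5}$$
Summation by parts, boundedness of $z_n$, the Cauchy–Schwarz inequality and (3.5) yield
$$\sum_{j=n}^{2n-1}\|e_j\|^2=\langle z_n,e_n\rangle-\langle z_{2n},e_{2n}\rangle+\sum_{j=n}^{2n-1}\langle z_{j+1},\Delta e_j\rangle\le K\sqrt{nu_n}.$$
As $\sum d_j\le1$, it follows that
$$2n\,u_{2n}\le2\sum_{j=n}^{2n-1}u_j\le K\big(\sqrt{nu_n}+1\big).$$
Thus $nu_n$ is bounded along the powers of two. Since $u_n$ is eventually nonincreasing, $nu_n$ is bounded. ∎

We turn to necessity. The construction stores a pulse of width $L$ in the undamped variables. The pulse travels for $L^2$ steps without dispersing, and then pushes a damped coordinate for $L$ steps. An auxiliary coordinate $h_n$ makes it possible to create infinitely many pulses without violating monotonicity. Prescribing an orbit and then extending the operator is an idea of Genel and Lindenstrauss [18].

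**Proposition 3.9.** *Let $\{t_n\}$ be nonincreasing, with (1.4) and $\liminf nt_n^2<\infty$. There are a separable Hilbert space, an orthogonal projection $P$ of rank two, a firmly nonexpansive $T$ with bounded range, and an orbit of (2.2) for which $\{Pz_n\}$ diverges.*

*Proof.* Taking $L=\lceil\sqrt n\rceil$ along a suitable subsequence, we find a constant $K_0$ such that
$$Lt_{L^2}\le K_0\quad\text{for infinitely many integers }L.\tag{3.6}$$

*Step 1: the auxiliary coordinate.* For $i\ge1$, choose $\tau_i>0$ with $\sum_{t_n\ge\tau_i}t_n\ge8^i$. Put
$$\chi(t)=\sum_{i\ge1}4^{-i}\min\{1,t/\tau_i\},\qquad\pi_n=t_n(1-\chi(t_n)),\qquad\beta_n=\pi_n\chi(t_n).$$
The function $\chi$ is nondecreasing, $\chi\le1/3$, $\chi(0+)=0$, and $\sum t_n\chi(t_n)=\infty$. The function $t\chi(t)$ is $2/3$-Lipschitz, so $t(1-\chi(t))$ is strictly increasing. Thus $\pi_n$ and $\beta_n$ are nonincreasing, and
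$$0<\beta_n\le t_n,\qquad\beta_n=o(t_n),\qquad\sum\beta_n=\infty.$$

Define $h_0=0$ and $h_{n+1}=(1-t_n)h_n+\pi_n$. Induction gives $h_n<h_{n+1}<1-\chi(t_n)$, and (1.4) gives $h_n\to1$. For $j<n$, set
$$\Gamma(j,n)=(\pi_j-\pi_n)(h_{n+1}-h_{j+1})\ge0.$$
Then
$$\Gamma(j,n)>0\ \text{ if }t_j>t_n,\qquad\lim_{n\to\infty}\Gamma(j,n)\ge\beta_j.\tag{3.7}$$

*Step 2: free pulses.* Let $U$ be the right shift on $\ell^2(\mathbb Z)$, and let
$$\Lambda=(2I-U)^{-1}=\sum_{i\ge0}2^{-i-1}U^i.$$
This is convolution with a probability law of mean $1$ and variance $2$. Its Fourier multiplier has modulus less than one almost everywhere, so $\Lambda^n\to0$ strongly.

Set $m_0=2$. For $k=1,2,\dots$, we choose $N_k$, $L_k$ and $m_k$ in this order. First take $N_k$ with $t_{N_k}<t_{N_k-1}$ and so large that
$$\eta_k:=\Big(\sum_{n<N_k}\beta_n\Big)^{-1}\le\frac{2^{-k}}{m_{k-1}}.$$
Put $\varphi_n^k=\eta_k\beta_n$ for $n<N_k$, and $\varphi_n^k=0$ otherwise. This sequence is nonincreasing in $n$ and has sum one.

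Next take $L_k\ge\max\{N_k,7\}$ as in (3.6) and so large that
$$(\varphi_j^k-\varphi_n^k)\min\Big\{1,\frac{n-j}{L_k}\Big\}\le2\eta_k\Gamma(j,n)\quad\text{for all }j<n.\tag{3.8}$$
This is possible. The left side vanishes unless $j<N_k$ and $t_j>t_n$, and it never exceeds $\eta_k\beta_j$. By (3.7), the inequality holds outside a finite set of pairs that does not depend on $L_k$. For the remaining pairs $\Gamma(j,n)>0$, so a large $L_k$ works.

Let $\psi_k=L_k^{-1/2}\mathbf 1_{[0,L_k)}$ and
$$\bar w_n^k=\sum_{i<n}\varphi_i^k\Lambda^{n-i}\psi_k.$$
Finally choose $m_k>m_{k-1}$ with $\|\bar w_n^k\|\le2^{-k}$ for $n\ge m_k$.

We always have $\|\bar w_n^k\|\le\min\{1,n\eta_k\}$. Hence $\|\bar w_n^k\|\le2^{-k}$ unless $m_{k-1}<n<m_k$. Consequently,
$$\sum_k\|\bar w_n^k\|\le2\quad\text{for all }n,\qquad\sum_k\eta_k\le\frac12.\tag{3.9}$$

*Step 3: the orbit.* Let $X=\bigoplus_{k\ge1}\ell^2(\mathbb Z)$. Let $Q_k$ be the projection onto the coordinates $j$ with $|j-L_k^2|<6L_k$. There are at most $12L_k$ of them, and $Q_k\psi_k=0$. On $[0,\infty)\times X$, define
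$$M(r,w)=\Big(-\sum_k\frac{\|Q_kw^k\|^2}{2L_k},\ \Big((I-U)w^k+\frac r{L_k}Q_kw^k\Big)_k\Big).$$
This operator is monotone. Indeed, with $v=w-w'$,
$$\langle M(r,w)-M(r',w'),(r-r',v)\rangle=\sum_k\Big(\langle(I-U)v^k,v^k\rangle+\frac{r+r'}{2L_k}\|Q_kv^k\|^2\Big)\ge0.$$
Put $\xi_n=(\varphi_n^k\psi_k)_k$, so that $\|\xi_n\|\le\beta_n$. Starting from $(r_0,w_0)=(0,0)$, solve
$$(I+M)(r_{n+1},w_{n+1})=\big((1-t_n)r_n,\ w_n+\xi_n\big).$$
In coordinates, this reads
$$\Big(2I-U+\frac{r_{n+1}}{L_k}Q_k\Big)w_{n+1}^k=w_n^k+\varphi_n^k\psi_k,\tag{3.10}$$
$$r_{n+1}=(1-t_n)r_n+\sum_k\frac{\|Q_kw_{n+1}^k\|^2}{2L_k}.\tag{3.11}$$
For each $r_{n+1}\ge0$, the operator in (3.10) is a diagonal operator with entries at least $2$, minus $U$. By the Neumann series, its inverse preserves nonnegativity and has norm at most one. The sum in (3.11) is then a bounded, continuous, nonnegative function of $r_{n+1}$. So a solution with $r_{n+1}\ge0$ exists by the intermediate value theorem.

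Equation (3.10) gives $w_n^k\ge0$ and
$$\bar w_{n+1}^k-w_{n+1}^k=\Lambda\Big(\bar w_n^k-w_n^k+\frac{r_{n+1}}{L_k}Q_kw_{n+1}^k\Big).\tag{3.12}$$
Hence $0\le w_n^k\le\bar w_n^k\le L_k^{-1/2}$ coordinatewise, and $\|w_n\|\le2$ by (3.9).

Put $\Sigma_n=r_n^2+\|w_n\|^2$. Since $M$ is monotone and $M(0,0)=0$,
$$\Sigma_{n+1}\le(1-t_n)^2r_n^2+\|w_n+\xi_n\|^2\le\Sigma_n-t_nr_n^2+5\beta_n.$$
In particular $\Sigma_{n+1}\le(1-t_n)\Sigma_n+9t_n$, so $\Sigma_n\le9$. As $\beta_n=o(t_n)$ and $\sum t_n=\infty$, we also get
$$\liminf r_n=0.\tag{3.13}$$

*Step 4: $\{r_n\}$ diverges.* Otherwise $r_n\to0$ by (3.13). We omit the index $k$ when no confusion can arise.

Since $\sum_{m\ge1}(2-\zeta)^{-m}=(1-\zeta)^{-1}$ for $0\le\zeta<1$, we have $\sum_n\bar w_n=\sum_{j\ge0}U^j\psi$ coordinatewise. Each coordinate of this sum is at most $\|\psi\|_1=\sqrt L$. Therefore
$$\|Q\bar w_i\|_1\le\sqrt L,\qquad\sum_i\|Q\bar w_i\|_1\le12L\sqrt L.$$
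The operator $\Lambda$ preserves the $\ell^1$ norm of nonnegative sequences. So (3.12) gives, for every $i_0$,
$$\sup_n\frac{\|\bar w_n-w_n\|_1}{\sqrt L}\le\frac1L\sum_{i\le i_0}r_i+12\sup_{i>i_0}r_i.$$
Choosing first $i_0$ and then $k$ large makes the right side at most $1/4$.

Let $L^2<n\le L^2+L$. Then $\bar w_n/\sqrt L$ is a mixture of laws of random walks that start in $[0,L)$ and make between $L^2-L$ and $L^2+L$ steps. Each walk has variance at most $4L^2$. By Chebyshev's inequality, it ends at distance less than $4L$ from its mean with probability at least $3/4$. In that event it ends at distance less than $6L$ from $L^2$.

Thus $\|Q\bar w_n\|_1\ge\frac34\sqrt L$. For large $k$, it follows that $\|Qw_n\|_1\ge\frac12\sqrt L$, and the Cauchy–Schwarz inequality gives $\|Qw_n\|^2\ge1/48$. By (3.11) and (3.6), for large $k$,
$$r_n-r_{n-1}\ge\frac1L\Big(\frac1{96}-K_0r_{n-1}\Big)\ge\frac1{100L},\qquad L^2<n\le L^2+L.$$
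Hence $r_{L_k^2+L_k}\ge1/100$ for all large $k$, a contradiction.

*Step 5: the mapping $T$.* Let $H=\mathbb R\times\mathbb R\times X$, $P(h,r,w)=(h,r,0)$, and $z_n=(h_n,r_n,w_n)$. Put
$$v_n=z_n-t_nPz_n-z_{n+1}=\big(-\pi_n,\ M(r_{n+1},w_{n+1})-(0,\xi_n)\big).$$
We claim that the pairs $(z_{n+1},v_n)$ form a monotone set.

Let $c_n^k=\langle w_n^k,\psi_k\rangle\in[0,1]$. By (3.10) and $Q_k\psi_k=0$,
$$c_{n+1}^k-c_n^k=\varphi_n^k-L_k^{-1/2}\big(w_{n+1}^k(L_k-1)-w_{n+1}^k(-1)\big)\ge-\frac1{L_k}.$$
So $c_{j+1}^k-c_{n+1}^k\le\min\{1,(n-j)/L_k\}$ for $j<n$. Monotonicity of $M$, (3.8) and (3.9) now give
$$\begin{aligned}\langle v_n-v_j,z_{n+1}-z_{j+1}\rangle&\ge\Gamma(j,n)-\sum_k(\varphi_j^k-\varphi_n^k)(c_{j+1}^k-c_{n+1}^k)\\&\ge\Big(1-2\sum_k\eta_k\Big)\Gamma(j,n)\ge0.\end{aligned}$$

Extend this set to a maximal monotone operator. Add the normal cone of a closed ball containing every $z_n$ in its interior. The sum is maximal monotone by Lemma 2.1(2). Its resolvent $T$ has bounded range and satisfies $T(z_n-t_nPz_n)=z_{n+1}$. By Step 4, $\{Pz_n\}$ diverges. ∎

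We can now prove the three theorems.

*Proof of Theorem 3.1.* Under (a), Proposition 3.8 gives $\|e_n\|=o(t_n)$, and Proposition 3.7 gives (b). Clearly (b) implies (c). If (a) fails, Proposition 3.9 and Lemma 2.4 give an admissible triple for which $\{x_n\}$ lies in a plane and diverges. Such a sequence cannot converge weakly. This last argument uses only that $\{t_n\}$ is nonincreasing and satisfies (1.4). ∎

*Proof of Theorem 3.2.* Apply Lemma 2.3 to $D_n$. Along the resulting set $\mathcal N$, Proposition 3.7 and its proof give $x_n,y_n\to\tilde x$ and $a_n+b_n\to0$. Each of the hypotheses then makes $\{z_n:n\in\mathcal N\}$ relatively compact. Its cluster points lie in $Z$, so $D_n\to0$ and $D_{n+1}\to0$ along $\mathcal N$. By Lemma 2.3, $D_n\to0$. Finally, $\|x_n-\tilde x\|^2\le D_n$. ∎

*Proof of Theorem 3.3(i).* Here $W=0$. Put $s_n=1/t_n$ and $\delta_n=\Delta s_n\ge0$, so that $\delta_n\to0$. We have
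$$s_ns_{n+1}\Delta(t_nx_n)=s_n\Delta x_n-\delta_nx_n,\qquad\Delta a_n+\Delta y_n=-e_{n+1}.$$
Multiply (3.3), for consecutive iterates, by $s_ns_{n+1}$. Using $s_{n+1}\ge1$ and $\langle\Delta a_n,\Delta x_n\rangle\ge0$, we get
$$s_ns_{n+1}\big(\Delta\|e_n\|^2+\|\Delta e_n\|^2\big)\le2s_n\langle\Delta x_n,e_{n+1}\rangle+2\delta_n\langle x_n,\Delta y_n\rangle.\tag{3.14}$$

Consider the Lagrangian values
$$\ell_n=f(x_n)+g(y_n)-\langle a_n,e_n\rangle-(f+g)(\tilde x).$$
The subgradient inequalities at $\tilde x$, and at $x_n$ and $y_n$, give
$$-K\|e_n\|\le\ell_n\le\langle e_n-t_nx_n,\,y_n-\tilde x\rangle.\tag{3.15}$$
Since $\Delta a_n=-e_n-\Delta x_n$, they also give
$$\begin{aligned}\Delta\ell_n&\ge\langle a_n+b_n,\Delta y_n\rangle-\langle\Delta a_n,e_{n+1}\rangle\\&=\|e_n\|^2+2\langle\Delta x_n,e_{n+1}\rangle-\langle\Delta x_n,\Delta e_n\rangle-t_n\langle x_n,\Delta y_n\rangle.\end{aligned}$$
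Use this to eliminate $\langle\Delta x_n,e_{n+1}\rangle$ from (3.14). Since $\|\Delta x_n\|\le\|e_n\|$, we have
$$s_n\langle\Delta x_n,\Delta e_n\rangle\le\tfrac12s_n^2\|\Delta e_n\|^2+\tfrac12\|e_n\|^2,$$
$$2\delta_n\langle x_n,\Delta y_n\rangle\le\tfrac12s_n^2\|\Delta e_n\|^2+K\delta_n(\|e_n\|+t_n).$$
Together with (3.4), these bounds yield
$$s_ns_{n+1}\Delta\|e_n\|^2-s_n\Delta\ell_n-\tfrac12\Delta\|y_n\|^2\le-(s_n-1)\|e_n\|^2+K\delta_n(\|e_n\|+t_n).\tag{3.16}$$

Set $q_n=s_n\|e_n\|$ and
$$\Phi_n=s_{n-1}s_n\|e_n\|^2-s_{n-1}\ell_n+\tfrac12\big(\|\tilde x\|^2-\|y_n\|^2\big).$$
Then $\Delta\Phi_n$ equals the left side of (3.16) plus $s_n(\delta_n+\delta_{n-1})\|e_n\|^2-\delta_{n-1}\ell_n$. By (3.15),
$$\Delta\Phi_n\le t_n\big(-\tfrac12q_n^2+o(1)\big).\tag{3.17}$$
Let $\theta_n=s_{n-1}/s_n\to1$ and $\nu_n=\|y_n-\tilde x\|$. Since $x_n-s_ne_n=y_n-(s_n-1)e_n$, (3.15) also gives
$$\theta_n\big(q_n^2-q_n\nu_n+\tfrac12\nu_n^2\big)-o(1)\le\Phi_n\le q_n^2+Kq_n+K\nu_n.\tag{3.18}$$
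The quadratic form on the left is positive definite, so Lemma 2.3 applies to $\Phi_n$.

Along the resulting set $\mathcal N$, (3.17) forces $q_n\to0$. Proposition 3.7 then gives $\nu_n\to0$ along $\mathcal N$. By (3.18) and (3.17), $\limsup_{n\in\mathcal N}\Phi_{n+1}\le0$, and hence $\limsup_n\Phi_n\le0$. The lower bound in (3.18) now shows that $q_n\to0$ and $\nu_n\to0$ along the whole sequence. Thus $x_n\to\tilde x$. ∎

*Proof of Theorem 3.3(ii).* As in Hundal's example [19], we use a subspace and a cone. Let $H=V\oplus V^\perp$, where $V$ and $V^\perp$ have orthonormal bases $\{p_k\}_{k\ge1}$ and $\{q_k\}_{k\ge1}$. Put $P=P_V$ and $R=2P-I$. For even integers $N_k$ to be chosen, set
$$\sigma_k=\frac\pi{N_k},\qquad c_k=\frac{q_{k+1}+q_k}{\sqrt2},\qquad d_k=\frac{q_{k+1}-q_k}{\sqrt2}.$$
Let $\mathcal K$ be the closed convex cone generated by the vectors $v_k=p_k+\sigma_kd_k$.

For $A=N_V$ and $B=N_{\mathcal K}$, the algorithm is (2.2) with $T=P_{\mathcal K}R+I-P$. This mapping is nonexpansive and fixes $0$. The half circle
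$$\zeta_k(\theta)=c_k-\cos\theta\,d_k+\sin\theta\,p_k,\qquad0\le\theta\le\pi,$$
joins $\sqrt2q_k$ to $\sqrt2q_{k+1}$. Put
$$y=\sin\theta\,v_k,\qquad b=-c_k+\cos\theta\,d_k-\sigma_k\cos\theta\,p_k-\sigma_{k+1}p_{k+1}.$$
Then $\langle b,v_j\rangle=-\sigma_j(1+\cos\theta)/2\le0$ for $j=k\pm1$, and $\langle b,v_j\rangle=0$ for all other $j$. Hence $P_{\mathcal K}(y+b)=y$, which means that
$$T\big(\zeta_k(\theta)-\sigma_k\zeta_k'(\theta)-\sigma_{k+1}p_{k+1}\big)=\zeta_k(\theta).$$
By Taylor's formula,
$$\|T\zeta_k(\theta-\sigma_k)-\zeta_k(\theta)\|\le\sigma_k^2+\sigma_{k+1},\qquad\sigma_k\le\theta\le\pi.$$

Let $n_k=N_1+\dots+N_{k-1}$, and define $\bar z_{n_k+j}=\zeta_k(j\sigma_k)$ for $0\le j\le N_k$. Start the algorithm at $z_0=\bar z_0$. During stage $k$ we have $\|P\bar z_n\|\le n\sigma_k$. By nonexpansiveness, $\|z_n-\bar z_n\|$ increases during this stage by at most
$$\frac{\pi^2}{N_k}+\frac{\pi N_k}{N_{k+1}}+\frac\pi{N_k}\sum_{n=n_k}^{n_k+N_k-1}nt_n.$$
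Since $nt_n\to0$, we can choose the $N_k$ successively so that these quantities have sum at most $1/4$. The norm $\|P\bar z_n\|$ takes each of the values $0$ and $1$ infinitely often. Hence $\|x_n\|$ diverges.

To obtain (2.1), replace $B$ by the subdifferential of $g=2\operatorname{dist}(\cdot,\mathcal K)$, which has full domain. Its resolvent agrees with $P_{\mathcal K}$ on the ball of radius $2$ about $0$. Since $\|z_n\|\le\sqrt2$, the orbit is unchanged. Also $0\in\Omega$, so the triple is admissible. ∎

**Remark 3.10.** Proposition 3.8 cannot be improved to $o(n^{-1/2})$. For $t_n=(n+2)^{-1/2}$, such a bound would imply convergence by Proposition 3.7, contrary to Proposition 3.9.

## 4. Applications

In this section, $\{t_n\}$ is convex and satisfies (1.4). Lemma 2.4, Theorem 3.1 and Proposition 3.9 show what becomes of Halpern's theorem when only some coordinates are damped.

**Corollary 4.1.** *The following are equivalent.*

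*(a) $nt_n^2\to\infty$.*

*(b) In every real Hilbert space, for every orthogonal projection $P$ and every firmly nonexpansive $T$ with bounded range, each orbit of $z_{n+1}=T(z_n-t_nPz_n)$ has $Pz_n$ converging strongly to the minimum norm element of $P(F(T))$.*

Next, let $G:C\times C\to\mathbb R$ satisfy the following conditions for all $x,y,z\in C$:

- (E1) $G(x,x)=0$;
- (E2) $G(x,y)+G(y,x)\le0$;
- (E3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (E4) $G(x,\cdot)$ is convex and lower semicontinuous.

Write $EP(G)=\{x\in C:G(x,y)\ge0\text{ for all }y\in C\}$. By [20], for $r>0$ and $x\in H$ there is a unique $T_rx\in C$ with
$$G(T_rx,y)+\frac1r\langle y-T_rx,\,T_rx-x\rangle\ge0\quad\text{for all }y\in C.$$
Moreover, $T_r$ is firmly nonexpansive and $F(T_r)=EP(G)$. Corollary 4.1 therefore lets us minimize a prescribed part of an equilibrium, such as the strategy of one player.

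**Corollary 4.2.** *Let $C$ be bounded, let $G$ satisfy (E1)–(E4), and let $P$ be an orthogonal projection. If $nt_n^2\to\infty$ and*
$$z_{n+1}=T_r(z_n-t_nPz_n),$$
*then $Pz_n$ converges strongly to the minimum norm element of $P(EP(G))$.*

The result also extends to any finite sum.

**Corollary 4.3.** *Let $B_1,\dots,B_m$ be maximal monotone. Suppose that their sum has a zero and that $\operatorname{dom}B_1\cap\bigcap_{i\ge2}\operatorname{int}\operatorname{dom}B_i\ne\emptyset$. For $\lambda>0$ and any starting points, define*
$$x_n=\frac1m\sum_{i=1}^mz_n^i,\qquad z_{n+1}^i=z_n^i-x_n+J_\lambda^{B_i}\big((2-t_n)x_n-z_n^i\big).$$
*If $nt_n^2\to\infty$, then $x_n$ converges strongly to the minimum norm zero of $B_1+\dots+B_m$.*

*Proof.* In $H^m$, let $A$ be the normal cone of the diagonal, $B=B_1\times\dots\times B_m$, and $S=I$. The domain assumption makes $\operatorname{dom}A-\operatorname{dom}B$ a neighborhood of $0$. The zeros of $A+B$ are the points $(x,\dots,x)$ with $0\in\sum_iB_ix$. Apply Theorem 3.1. ∎
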